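# Tight Regret for Bonus-Free Policy Optimization in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy optimization in episodic adversarial MDPs with full information, where each state updates its action distribution from its own action values alone. With horizon $H$, $A$ actions and $K$ episodes, the standard guarantee for such methods is $O(H^2\sqrt{K\log A})$. Schlisselberg, Cohen and Mansour recently obtained $O(\sqrt{H^3K\log A})$ by propagating a variance bonus through the transition model. We ask whether the bonus is needed, and show that the answer depends on whether the learner subtracts the baseline $V(s)$.

Every deterministic rule that sees only its own advantages suffers $\Omega(H^2\sqrt{K\log A})$ regret for large $K$, on one known deterministic MDP with $O(AH^2)$ states. This covers natural policy gradient, per-state mirror descent with any regularizer, and regret matching. In contrast, the update $\pi\propto\pi\cdot(1+\eta Q)$ has regret at most $2\sqrt{H^3K\log A}$, with no bonus and no access to the model. Between these cases, when the baseline is known to within $\sigma\in[0,H]$, the optimal regret of deterministic per-state rules is $\Theta\big(H\sqrt{(H+\sigma^2)K\log A}\big)$. The same idea gives a variant of counterfactual regret minimization that matches the guarantee of Hedge over all pure strategies.

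## 1 Introduction

Policy optimization (PO) for adversarial MDPs goes back to Even-Dar et al. (2009). It places an online learner at every state and feeds it the action values of the current policy. The updates need only a critic that evaluates that policy.

Let $H$ be the horizon, $S$ the number of states, $A$ the number of actions and $K$ the number of episodes. Summing the local regrets along the comparator's trajectory gives $O(H^2\sqrt{K\log A})$. The VOPO algorithm of Schlisselberg et al. (2026) improves this to $O(\sqrt{H^3K\log A})$, which they show is optimal among bounds that do not depend on $S$. VOPO adds a bonus equal to the local stability cost and evaluates it under the transition model. An update therefore requires a second value function.

Is this second value function necessary? We show that it is not, because the ordinary action values already contain what it supplies. That information lies in their common level, the baseline $V(s)$. Standard updates discard it, since they are unchanged when a constant is added to all action values at a state.

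Writing $\Delta=Q-V$ for the advantage, compare the updates
$$
\pi(a\mid s)\leftarrow\pi(a\mid s)\big(1+\eta\,\Delta(s,a)\big)
\qquad\text{and}\qquad
\pi(a\mid s)\leftarrow\pi(a\mid s)\Big(1+\frac{\eta}{1+\eta V(s)}\,\Delta(s,a)\Big).
$$
The first has worst-case regret $\Omega(H^2\sqrt{K\log A})$ for every admissible $\eta$. The second has regret at most $2\sqrt{H^3K\log A}$ with $\eta=\sqrt{\log A/(HK)}$. At this learning rate, the ratio of the two step sizes tends to one as $K$ grows. Table 1 lists the results.

| Result | Input to the update at a state | Regret |
|---|---|---|
| Even-Dar et al. (2009), episodic form | Its advantages | $O(H^2\sqrt{K\log A})$ |
| Schlisselberg et al. (2026) | Its action values and bonus values | $O(\sqrt{H^3K\log A})$ |
| This work | Its advantages | $\Omega(H^2\sqrt{K\log A})$ |
| This work | Its action values | $\Theta(\sqrt{H^3K\log A})$ |
| This work | Its action values, shifted by at most $\sigma$ | $\Theta\big(H\sqrt{(H+\sigma^2)K\log A}\big)$ |

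*Table 1: Full-information PO. The lower bounds are for deterministic rules and $K\ge A^4H^4\log A$. All of them hold on the same MDP.*

The lower bounds allow each state to run a different rule, designed with full knowledge of the transitions. The MDP has only $O(AH^2)$ states, so the occupancy-measure method of Zimin and Neu (2013) has regret $O(H\sqrt{K\log(AH)})$ on it. A single MDP thus exhibits the three horizon exponents $2$, $3/2$ and $1$.

**Summary of contribution.**

- We show that running Prod on the action values at every state attains the full-information rate of VOPO without a bonus. The guarantee extends to optimistic critics.
- We prove that the classical $H^2\sqrt{K\log A}$ bound cannot be improved by any deterministic advantage-based rule.
- We determine the optimal regret as a function of the error $\sigma$ in the baseline. The improved rate survives exactly when $\sigma=O(\sqrt H)$.
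- We extend the algorithm and the separation to trees with adversarial transitions, the problem faced by one player in an extensive-form game.

### 1.1 Related Work

**PO without stability bonuses.** The term $H^2\sqrt{K\log A}$ appears as the optimization error in Cai et al. (2020). Jonckheere et al. (2023) and Tiapkin et al. (2025) run a black-box online learner on the advantages at each state and bound the regret by the sum of the local regrets. Our lower bound shows that this sum is attained up to a constant factor, for every deterministic choice of learner. Levy et al. (2026) prove a lower bound for a class of local algorithms that learn from sampled trajectories. Our rules instead receive exact advantages at every state in every episode.

**PO with modified values.** Luo et al. (2021) introduced dilated bonuses. For stochastic shortest paths, Chen et al. (2022) combine a stability bound in terms of squared advantages with a second-order correction to the costs. Li and Tsuchiya (2026a) use regularized action values under bandit feedback. Like VOPO, these methods propagate an additional quantity through the dynamics. Schlisselberg et al. (2026) is the closest work, and the quadratic potential in the proof of their continuation-value variance bound is our starting point. The minimax rate with unknown transitions has since been obtained up to logarithms (Li and Tsuchiya, 2026b; Zhang, 2026). Those results do not restrict what the update at a state may use.

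**Linear multiplicative updates.** The update $1+\eta x$ is the Prod algorithm of Cesa-Bianchi et al. (2007). For a fixed reward function, reweighting a policy by its action values is the expectation-maximization update (Dayan and Hinton, 1997; Ghosh et al., 2020), and Asad et al. (2025) study the first update displayed above. Our telescoping argument resembles the analysis of nested Bayesian mixtures under logarithmic loss (Willems et al., 1995). The update is therefore not new. To our knowledge, its horizon dependence under adversarial rewards and its separation from advantage-based rules are.

**Extensive-form games.** Counterfactual regret minimization (CFR; Zinkevich et al., 2007) is the analogue of advantage-based PO. Mirror descent with a dilated regularizer also decomposes into local updates, but on modified values (Farina et al., 2019). Such recursions can implement Hedge over all pure strategies, whose regret is nearly optimal (Farina et al., 2022; Fan et al., 2024).

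## 2 Setting

The MDP has layers $\mathcal S_1,\dots,\mathcal S_H$, an initial state $s_1$, and $A\ge2$ actions. The kernel $P$ moves from each layer to the next, and $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. In episode $k$, the learner chooses a Markov policy $\pi_k$ and the rewards are $r_k(s,a)\in[0,1]$.

The value of a policy $\pi$ under $r_k$ is $V_k^\pi$, and values after layer $H$ are zero. For the learner's policy we write
$$
V_k=V_k^{\pi_k},\qquad Q_k=r_k+PV_k,\qquad \Delta_k(s,a)=Q_k(s,a)-V_k(s).
$$
We call $V_k(s)$ the *baseline* and $\Delta_k(s,\cdot)$ the *advantages* at $s$. The occupancy measure of $\pi$ is $q^\pi$, and
$$
\mathrm{Regret}_K=\max_\pi\sum_{k=1}^K\big(V_k^\pi(s_1)-V_k(s_1)\big).
$$

Fix $\sigma\in[0,H]$. Under **$\sigma$-shifted feedback**, after episode $k$ every state $s$ receives the vector
$$
\widetilde Q_k(s,\cdot)=Q_k(s,\cdot)+\xi_k(s),\qquad |\xi_k(s)|\le\sigma,
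$$
where the adversary chooses the scalar $\xi_k(s)$. The state can recover its advantages exactly, together with the approximate baseline $\widetilde V_k(s)=V_k(s)+\xi_k(s)$. When $\sigma=0$ the feedback is exact. When $\sigma=H$ the baseline can be erased.

A **local algorithm** assigns to each state $s$ a deterministic rule that maps $\widetilde Q_1(s,\cdot),\dots,\widetilde Q_{k-1}(s,\cdot)$ to the distribution $\pi_k(\cdot\mid s)$. The rule may depend arbitrarily on $s$, $P$, $K$ and $\sigma$.

The algorithm is **advantage-based** if each rule depends on its inputs only through the advantages. Examples are Hedge, mirror descent on the simplex with any regularizer, and regret matching. Their step sizes may depend on the state, the episode and the past advantages at that state.

Our upper bounds hold for every sequence of rewards and shifts. Our lower bounds use sequences fixed in advance.

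## 3 Policy Optimization without a Bonus

We first explain why the baseline can replace the bonus, and then give the algorithm and its analysis.

### 3.1 Values as Variance Bounds

The variance-sensitive analysis of Hedge at every state leaves the stability term
$$
\eta\sum_k\sum_s q^{\pi^\star}(s)\,\mathrm{Var}_{a\sim\pi_k(\cdot\mid s)}\big(Q_k(s,a)\big),
$$
which can be of order $\eta H^3K$. VOPO cancels it with a bonus. To first order in $\eta$, the value of that bonus at $s$ is $\eta$ times the action variance that the learner accumulates from $s$ onward. This accumulated variance is at most the variance of the return.

A return in $[0,H]$ with mean $x$ has variance at most $\psi(x)=x(H-x)$. Moreover,
$$
\psi(V_k(s))=\sum_a\pi_k(a\mid s)\,\psi(Q_k(s,a))+\mathrm{Var}_{a\sim\pi_k(\cdot\mid s)}\big(Q_k(s,a)\big),
\qquad
\psi(PV_k)\ge P\psi(V_k).
$$
Thus $\eta\psi(V_k)$ follows the bonus recursion at every decision and dominates it at every transition. Adding one reward changes it by at most $\eta H$.

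Schlisselberg et al. (2026) use a quadratic of this form to bound their bonus. Since the quadratic can be computed from the value alone, it can also serve as the bonus. This suggests running Hedge on a slightly concave function of $Q_k$. The analysis is shortest for
$$
f(x)=\frac1\eta\log(1+\eta x)=x-\frac\eta2x^2+\cdots,
$$
and Hedge on $f(Q_k)$ is exactly Prod on $Q_k$.

### 3.2 Prod at Every State

We allow the critic to be inexact.

> **Algorithm 1: Prod at every state**
>
> **Input:** learning rate $\eta>0$. Let $\pi_1$ be uniform.
>
> For $k=1,\dots,K$:
>
> 1. Play $\pi_k$ and receive values $\widehat Q_k(s,a)\in[0,H-h+1]$ for all $h$, $s\in\mathcal S_h$ and $a$.
> 2. At every state, let $\widehat V_k(s)=\sum_a\pi_k(a\mid s)\widehat Q_k(s,a)$ and set
> $$\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\frac{1+\eta\widehat Q_k(s,a)}{1+\eta\widehat V_k(s)}.$$

The normalizer of the update is a function of the state's value. Taking logarithms and summing over episodes gives, for every $(s,a)$,
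$$
\sum_{k=1}^K\Big(f(\widehat Q_k(s,a))-f(\widehat V_k(s))\Big)
=\frac1\eta\log\frac{\pi_{K+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{\log A}{\eta}.
\tag{1}
$$
When measured through $f$, the local regret has no stability term.

Next we pass from one layer to the following one. Set $\widehat V_k=0$ after layer $H$, and let
$$
e_k=\max\{r_k+P\widehat V_k-\widehat Q_k,\,0\}
$$
be the amount by which the critic falls below its Bellman backup. On $[0,H]$, the function $f$ is increasing and concave, with $1-\eta H\le f'\le1$. Therefore
$$
\begin{aligned}
f(\widehat Q_k)&\ge f(r_k+P\widehat V_k)-e_k\\
&\ge(1-\eta H)r_k+f(P\widehat V_k)-e_k\\
&\ge(1-\eta H)r_k+Pf(\widehat V_k)-e_k.
\end{aligned}
\tag{2}
$$

Subtract $f(\widehat V_k(s))$ and sum against the occupancy measure of a comparator $\pi^\star$. The terms $Pf(\widehat V_k)-f(\widehat V_k)$ telescope over the layers, so
$$
\sum_{s,a}q^{\pi^\star}(s,a)\Big(f(\widehat Q_k(s,a))-f(\widehat V_k(s))\Big)
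\ge(1-\eta H)V_k^{\pi^\star}(s_1)-f(\widehat V_k(s_1))-\langle q^{\pi^\star},e_k\rangle.
\tag{3}
$$

**Theorem 3.1 (Generic guarantee).** *For every $\eta>0$ and every policy $\pi^\star$, Algorithm 1 satisfies*
$$
\sum_{k=1}^K\Big(V_k^{\pi^\star}(s_1)-\widehat V_k(s_1)\Big)
\le\frac{H\log A}{\eta}+\eta H\sum_{k=1}^KV_k^{\pi^\star}(s_1)+\sum_{k=1}^K\langle q^{\pi^\star},e_k\rangle.
$$

**Proof.** Sum (3) over $k$. Since $q^{\pi^\star}$ has total mass $H$, (1) bounds the left side by $H\log A/\eta$. Rearrange and use $f(x)\le x$. ∎

## 4 Fixed Dynamics

We now determine the optimal regret of local algorithms for every $\sigma$.

### 4.1 Exact Action Values

**Corollary 4.1 (Exact feedback).** *With $\widehat Q_k=Q_k$ and $\eta=\sqrt{\log A/(HK)}$, Algorithm 1 is local and*
$$
\mathrm{Regret}_K\le2\sqrt{H^3K\log A}.
$$

This follows from Theorem 3.1 because $e_k=0$, $\widehat V_k=V_k$ and $V_k^{\pi^\star}(s_1)\le H$.

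The error $e_k$ also vanishes for an optimistic critic, meaning one with $\widehat Q_k\ge r_k+P\widehat V_k$. In that case
$$
\mathrm{Regret}_K\le2\sqrt{H^3K\log A}+\sum_k\big(\widehat V_k(s_1)-V_k(s_1)\big).
$$
The first term is smaller by a factor of order $\sqrt H$ than the optimization error in the corresponding decomposition of Cai et al. (2020).

### 4.2 Shifted Action Values

With an uncertain baseline, we use the quadratic $\varphi(x)=x-\lambda x^2$, where $\lambda=5\eta$. Each action is credited with the largest value of $\varphi(Q_k(s,a))-\varphi(V_k(s))$ over all shifts of size at most $\sigma$. This value is
$$
u_k(s,a)=\big(1-2\lambda\widetilde V_k(s)\big)\Delta_k(s,a)-\lambda\Delta_k(s,a)^2+2\lambda\sigma|\Delta_k(s,a)|.
\tag{4}
$$
Starting from the uniform policy, we update by $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)e^{\eta u_k(s,a)}$.

**Theorem 4.2 (Shifted feedback).** *For every $\sigma\in[0,H]$, this local algorithm with $\eta=\frac15\sqrt{\log A/((H+\sigma^2)K)}$ satisfies*
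$$
\mathrm{Regret}_K\le10H\sqrt{(H+\sigma^2)K\log A}.
$$

The negative quadratic term in (4) pays for the stability cost of Hedge. It also absorbs the last term, up to $O(\eta\sigma^2)$ per layer and episode. The proof is in Appendix B.1.

Only the bias of the baseline matters. Suppose that $\widetilde V_k(s)\in[0,H]$ is random, and that its conditional mean given the past and $r_k$ is within $\sigma$ of $V_k(s)$. Then the same bound holds in expectation against each fixed comparator. In particular, exact advantages and one sampled return per state and episode suffice for the rate $\sqrt{H^3K\log A}$.

### 4.3 Lower Bound

**Theorem 4.3 (Lower bound for local algorithms).** *For all $H\ge16$ and $A\ge2$, there is a deterministic MDP with $O(AH^2)$ states that has the following property. For every $\sigma\in[0,H]$, every $K\ge A^4H^4\log A$ and every local algorithm, some sequence of rewards and shifts gives*
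$$
\mathrm{Regret}_K\ge\frac{H\max\{\sqrt H,\sigma\}\sqrt{K\log A}}{16000}.
$$

This matches Theorem 4.2 up to a constant factor. An advantage-based algorithm plays the same policies whatever the shifts are, so the case $\sigma=H$ applies to it even when its feedback is exact.

**Corollary 4.4 (Advantage-based algorithms).** *On the same MDP and for the same $K$, every advantage-based algorithm has regret at least $H^2\sqrt{K\log A}/16000$ on some reward sequence.*

The proof places a hard $A$-expert problem with payoff scale $D$ at each of $\Theta(H)$ states along a hidden path. Each contributes $\Omega(D\sqrt{K\log A})$ to the regret. The obstacle is that the advantages along the path add up to a difference of values, so their partial sums must be $O(H)$ in every episode.

If the expert problems are independent, the partial sums form a random walk, which permits $D\approx\sqrt H$. To go further, we couple the problems within each episode so that the partial sums stay $O(D)$, while each problem keeps its marginal distribution. The baseline at a state is now correlated with the advantage of the hidden action and could reveal it. A shift of size $O(D)$ erases this signal, which permits $D\approx\sigma$.

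In a small known MDP, the actions off the hidden path lead to other learners, whose behavior might also reveal the path. We prevent this by simulating those learners under every possible hidden action and treating all the simulations symmetrically. The full argument is in Appendix B.2.

## 5 Changing Dynamics

Suppose that the states form a tree, so every state other than $s_1$ is a child of exactly one state-action pair. In episode $k$ the adversary also chooses a kernel $P_k$, with $P_k(\cdot\mid s,a)$ supported on the children of $(s,a)$. Rewards are paid only in layer $H$. Values are computed under $P_k$ and lie in $[0,1]$. This is the problem of one player in an extensive-form game with perfect recall.

Let $w_k(s)$ be the product of the transition probabilities under $P_k$ on the path to $s$. The counterfactual values used by CFR are $w_k(s)Q_k(s,a)$. Define
$$
N(s)=\sum_aN(s,a),\qquad N(s,a)=\prod_{s'\text{ child of }(s,a)}N(s'),
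$$
with $N(s,a)=1$ in layer $H$. Then $N=N(s_1)$ is the number of reduced pure strategies. We start from $\pi_1(a\mid s)=N(s,a)/N(s)$ and update by
$$
\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\big(1+(e^\eta-1)Q_k(s,a)\big)^{w_k(s)}.
\tag{5}
$$

**Theorem 5.1 (Trees with adversarial transitions).** *With $\eta=\sqrt{8\log N/K}$, the update (5) satisfies*
$$
\mathrm{Regret}_K\le\sqrt{\tfrac12K\log N}.
$$

This is the guarantee of Hedge over all $N$ pure strategies, including the constant. The update at $s$ needs only the ordinary counterfactual values at $s$ and the scalar $w_k(s)$. Counterfactual regrets alone do not suffice.

**Theorem 5.2 (Advantage-based algorithms on a tree).** *On the complete $A$-ary tree with deterministic transitions, where $N=A^H$, and for $K\ge H^2\log A$, every advantage-based algorithm has*
$$
\mathrm{Regret}_K\ge\frac{1}{224}\sqrt{HK\log N}
$$
*on some sequence of last-layer rewards.*

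Here $w_k\equiv1$, so the theorem applies to CFR with regret matching or with any other deterministic rule driven by counterfactual regrets. Both theorems are proved in Appendix C.

## 6 Discussion

Schlisselberg et al. (2026) suggest state-dependent learning rates as a possible route to $\widetilde O(H\sqrt K)$ regret for PO. Our results determine what such rates can do on their own. Algorithm 1 is an advantage update with step size $\eta/(1+\eta V_k(s))$, and this adaptation gains a factor $\sqrt H$. By Theorem 4.3, no deterministic function of a state's own action values gains more. The theorem does not cover algorithms that pass further information between states, and so does not settle their question about downstream-dependent algorithms.

Our lower bounds concern deterministic rules, which output stochastic policies but use no random seed. We leave open whether randomized rules can do better against an oblivious adversary. We have not optimized the threshold on $K$ in Theorem 4.3. Finally, the separation assumes exact advantages, so it does not conflict with the use of baselines to reduce the variance of sampled gradients.

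## A General Lemmas

Throughout the lower bounds, let
$$
\epsilon=\sqrt{\frac{\log A}{16K}}\le1.
$$
For an action $b$, let $\nu_b$ be the distribution on $\{-1,1\}^A$ with independent coordinates, mean $\epsilon$ in coordinate $b$, and mean zero in the others.

### A.1 Identifying a Hidden Action

**Lemma A.1.** *Let $a^\star$ be a uniformly random action. Given $a^\star$, let $d_1,\dots,d_t$ be independent draws from $\nu_{a^\star}$, where $t\le K$. Let $\omega$ be independent of $(a^\star,d_1,\dots,d_t)$. If an action distribution $\pi$ is a function of $(\omega,d_1,\dots,d_t)$, then $\mathbb E[\pi(a^\star)]\le3/4$.*

**Proof.** Let $\mathbb E_0$ denote expectation when all signs are independent and uniform. The likelihood ratio of the hypothesis $a^\star=b$ is $L_b=\prod_{l\le t}(1+\epsilon d_l(b))$. It satisfies
$$
\mathbb E_0(L_b-1)^2=(1+\epsilon^2)^t-1\le A^{1/16}-1\le A/16.
$$
By Cauchy–Schwarz and $\sum_b\pi(b)^2\le1$,
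$$
\mathbb E[\pi(a^\star)]=\frac1A+\frac1A\,\mathbb E_0\sum_b\pi(b)(L_b-1)
\le\frac1A+\frac1A\sqrt{\sum_b\mathbb E_0(L_b-1)^2}\le\frac12+\frac14.\qquad∎
$$

### A.2 Balancing the Advantages

The next lemma applies the classical countermonotone coupling repeatedly.

**Lemma A.2.** *Suppose that $n\epsilon\le1$. For $i\le n$, fix an action $a_i^\star$, an action distribution $\pi_i$ and a number $\gamma_i\in[0,D]$. There is a joint distribution of $(d_1,\dots,d_n)$, with $d_i\sim\nu_{a_i^\star}$, under which the variables*
$$
Z_i=\gamma_i\big(d_i(a_i^\star)-\langle\pi_i,d_i\rangle\big)
$$
*satisfy $|Z_1+\dots+Z_j|\le5D$ almost surely for all $j\le n$.*

**Proof.** Suppose that two finitely supported variables each take values in an interval of length $4D$. Realize them as $F(U)$ and $G(U)$, where $U$ is uniform on $(0,1)$, $F$ is nondecreasing and $G$ is nonincreasing. For $u<u'$,
$$
F(u')-F(u)\in[0,4D],\qquad G(u')-G(u)\in[-4D,0].
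$$
Hence $F(U)+G(U)$ also takes values in an interval of length $4D$.

Each $Z_j$ lies in $[-2D,2D]$. Inductively, couple $Z_j$ to $Z_1+\dots+Z_{j-1}$ in this way, and then draw $d_j$ from $\nu_{a_j^\star}$ conditioned on the value of $Z_j$. Each $d_j$ has the required marginal, and each partial sum is supported in an interval of length $4D$.

Finally, $\mathbb EZ_i=\gamma_i\epsilon(1-\pi_i(a_i^\star))\in[0,D\epsilon]$. Every partial sum therefore has its mean in $[0,D]$, and so its absolute value is at most $5D$. ∎

## B Fixed Dynamics

### B.1 Upper Bound

**Proof of Theorem 4.2.** If $\lambda H>1/5$, then $K<25H^2\log A/(H+\sigma^2)\le25H\log A$. In that case $\mathrm{Regret}_K\le HK\le5H\sqrt{HK\log A}$, which suffices. Assume from now on that $\lambda H\le1/5$.

Fix $k$ and $s$, and omit them from the notation. We have
$$
u(a)-\big(\varphi(Q(a))-\varphi(V)\big)=2\lambda\Big(\sigma|\Delta(a)|-(\widetilde V-V)\Delta(a)\Big)\ge0.
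\tag{6}
$$

Since $\widetilde V\in[-H,2H]$, $|\Delta(a)|\le H$ and $\sigma\le H$, definition (4) gives
$$
|u(a)|\le\Big(\frac75+\frac15+\frac25\Big)|\Delta(a)|=2|\Delta(a)|.
$$
In particular, $|\eta u(a)|\le1$.

Let $v=\sum_a\pi(a)\Delta(a)^2$. The advantages have mean zero under $\pi$, so
$$
\sum_a\pi(a)u(a)\le-\lambda v+2\lambda\sigma\sqrt v,\qquad\sum_a\pi(a)u(a)^2\le4v.
$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\lambda=5\eta$, we obtain
$$
\frac1\eta\log\sum_a\pi(a)e^{\eta u(a)}\le\eta\big(-v+10\sigma\sqrt v\big)\le25\eta\sigma^2.
$$
Taking logarithms in the update, summing over episodes and applying (6) now gives, for every $(s,a)$,
$$
\sum_k\big(\varphi(Q_k(s,a))-\varphi(V_k(s))\big)\le\sum_ku_k(s,a)\le\frac{\log A}{\eta}+25\eta\sigma^2K.
\tag{7}
$$

By the concavity of $\varphi$,
$$
\varphi(Q_k)=\varphi(PV_k)+r_k-\lambda r_k(r_k+2PV_k)\ge P\varphi(V_k)+r_k-2\lambda H.
$$
Sum (7) against $q^{\pi^\star}$, telescope as in (3), and use $\varphi(x)\le x$. This yields
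$$
\mathrm{Regret}_K\le\frac{H\log A}{\eta}+25\eta\sigma^2HK+10\eta H^2K
\le\frac{H\log A}{\eta}+25\eta HK(H+\sigma^2).
$$
Substituting $\eta$ proves the theorem. ∎

For the random baselines of Section 4.2, the expression in (6) is affine in $\widetilde V$, so it is nonnegative in conditional expectation. All other steps hold pointwise. This proves the claim made there.

### B.2 Lower Bound

**Proof of Theorem 4.3.** Fix a local algorithm, and set
$$
n=\lfloor H/4\rfloor\ge H/5,\qquad D=\frac{\max\{\sqrt H,\sigma\}}{100}\le\frac H{100}.
$$
The assumption on $K$ gives $\epsilon\le1/(4A^2H^2)$, and in particular $n\epsilon\le1$.

We construct two distributions over sequences of rewards and shifts, and show that one of them has expected regret at least
$$
\frac{nKD\epsilon}{8}\ge\frac{H\max\{\sqrt H,\sigma\}\sqrt{K\log A}}{16000}.
\tag{8}
$$
Some fixed sequence then has at least this regret.

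**The MDP.** A *corridor* is a path with one state per layer, ending in layer $H$, along which all actions have the same effect. The MDP has $n$ blocks. Block $i$ contains a *hub* $c_i$ in layer $2i-1$ and one *gate* $g_{i,a}$ in layer $2i$ for each action $a$.

- The initial state is $c_1$.
- Action $a$ at $c_i$ leads to $g_{i,a}$.
- At $g_{i,a}$, the first action *continues* to $c_{i+1}$. Every other action *exits* to a corridor that belongs to this gate alone.
- The state $c_{n+1}$ begins a final corridor.

There are $O(AH^2)$ states, and the MDP depends only on $H$ and $A$.

The default reward is $1/2$. We center all values in layer $h$ by subtracting the known constant $(H-h+1)/2$, and regard the rules as functions of centered inputs.

Every corridor passes through the last $H-2n\ge H/2$ layers. Adding $z/(H-2n)$ to its rewards in these layers gives it centered value $z$. The rewards stay in $[0,1]$ whenever $|z|\le H/4$. All exit actions at a gate have the same value, so we describe a gate's input by a pair (continue value, exit value) and its output by its total exit probability.

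**An auxiliary process.** Draw hidden actions $a_1^\star,\dots,a_n^\star$ independently and uniformly. For each block $i$, the process runs one copy of the rule of $c_i$. For each ordered pair of distinct actions $(a,b)$, it also runs a copy of the rule of $g_{i,a}$, which we call *shadow $(i,a,b)$*. This shadow represents the gate under the hypothesis $a_i^\star=b$.

Let $\mathcal F_{k-1}$ be generated by the hidden actions and the first $k-1$ episodes of the process. We describe episode $k$, omitting the index $k$.

Let $\pi_i$ be the output of the hub's rule, and let $p_i^{a,b}$ be the exit probability of shadow $(i,a,b)$. These are $\mathcal F_{k-1}$-measurable. Block $i$ is *open* if $p_i^{a,b}\ge1/2$ for all $a\ne b$, and *closed* otherwise.

Given sign vectors $d_1,\dots,d_n\in\{-1,1\}^A$, set $X_1=0$ and define recursively
$$
\begin{aligned}
\gamma_i&=D\cdot\mathbf 1\{\text{block }i\text{ is open and }|X_i|\le H/16\},\\
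\delta_i(a)&=\gamma_i\big(d_i(a)-\langle\pi_i,d_i\rangle\big),\\
X_{i+1}&=X_i+\delta_i(a_i^\star).
\end{aligned}
$$
Below, $X_i$ will be the value of hub $i$ and $\delta_i$ its advantages. The law of the signs given $\mathcal F_{k-1}$, and the displayed baseline $\widetilde X_i$, depend on $\sigma$.

- **Case I: $\sigma\le\sqrt H$.** Draw $d_i\sim\nu_{a_i^\star}$ independently, and set $\widetilde X_i=X_i$.
- **Case II: $\sigma>\sqrt H$.** Draw the signs from Lemma A.2 with the scales $D\cdot\mathbf 1\{\text{block }i\text{ is open}\}$, and set $\widetilde X_i=0$. The partial sums in the lemma are bounded by $5D=\sigma/20\le H/16$. By induction on $i$, these scales therefore equal $\gamma_i$, and $|X_i|\le5D$.

Finally, let
$$
y_i^{a,b}=
\begin{cases}
\big(\delta_i(a)-\delta_i(b)\big)/p_i^{a,b}&\text{if }p_i^{a,b}\ge1/2,\\
1&\text{otherwise.}
\end{cases}
$$
The hub's rule is given the vector $\widetilde X_i+\delta_i(\cdot)$. Shadow $(i,a,b)$ is given the pair
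$$
\big(\widetilde X_i+\delta_i(b),\ \ \widetilde X_i+\delta_i(b)+y_i^{a,b}\big).
\tag{9}
$$
The whole process can be sampled before the learner starts playing.

**Properties of the process.** We use four facts.

*(a) Ranges.* We have $|\delta_i(b)|\le2D$, and $\delta_i=0$ when $|X_i|>H/16$. By induction on $i$, both $|X_i+\delta_i(b)|$ and $|\widetilde X_i+\delta_i(b)|$ are at most $H/16+2D$. Also $|y_i^{a,b}|\le4D+1$. Since
$$
H/16+6D+1\le H/4,
$$
all corridor values used below are feasible. In both cases, $|\widetilde X_i-X_i|\le\sigma$.

*(b) Conditional means.* In Case I, $d_i$ and $\gamma_i$ are independent given $\mathcal F_{k-1}$. In Case II, $\gamma_i$ is $\mathcal F_{k-1}$-measurable. In both cases,
$$
\mathbb E[\gamma_id_i(a)\mid\mathcal F_{k-1}]=\epsilon\,\mathbf 1\{a=a_i^\star\}\,\mathbb E[\gamma_i\mid\mathcal F_{k-1}].
\tag{10}
$$

*(c) Truncation.* We claim that $\Pr(|X_i|>H/16)\le1/16$. In Case II this probability is zero. In Case I, reveal the signs one block at a time. The increments of $X_i$ are bounded by $2D$ and have conditional means in $[0,D\epsilon]$. Separating the martingale part from these means gives
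$$
\sqrt{\mathbb EX_i^2}\le2D\sqrt n+nD\epsilon\le3D\sqrt n\le0.015H.
$$
Markov's inequality bounds the probability by $(16\cdot0.015)^2<1/16$.

*(d) The hub does not learn its hidden action.* We claim that $\mathbb E[\pi_i(a_i^\star)]\le3/4$. The inputs to the hub and the shadows of block $i$ are computed from the successive values of $X_i$ and $d_i$, without reference to $a_i^\star$. Given the hidden actions, the successive vectors $d_i$ are i.i.d. from $\nu_{a_i^\star}$, because each has this law given $\mathcal F_{k-1}$.

In Case II, the inputs do not depend on $X_i$. In Case I, the whole sequence of values of $X_i$ is a function of the hidden actions and signs of blocks $j<i$, which are independent of those of block $i$. Lemma A.1 applies in both cases, with this sequence as $\omega$ in Case I.

**The first sequence.** In each episode, define the rewards and shifts as follows.

- The final corridor has value $X_{n+1}$.
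- The corridor of $g_{i,a_i^\star}$ has value $X_{i+1}$.
- For $a\ne a_i^\star$, the corridor of $g_{i,a}$ has value $X_{i+1}+y_i^{a,a_i^\star}$. If $p_i^{a,a_i^\star}<1/2$, the reward of $(c_i,a)$ is also lowered by $p_i^{a,a_i^\star}$.
- The hub and gates of block $i$ have shift $\widetilde X_i-X_i$. All other shifts are zero.

We claim that, on this sequence, the real hub $c_i$ receives the same inputs as its copy in the process. We also claim that each real gate $g_{i,a}$ with $a\ne a_i^\star$ receives the same inputs as shadow $(i,a,a_i^\star)$.

Suppose this holds before episode $k$. These states then play $\pi_i$ and $p_i^{a,a_i^\star}$ in episode $k$. We show by backward induction on $i$ that
$$
Q_k(c_i,a)=X_i+\delta_i(a),\qquad V_k(c_i)=X_i.
\tag{11}
$$
By construction $V_k(c_{n+1})=X_{n+1}$. Given $V_k(c_{i+1})=X_{i+1}$, there are three cases.

- If $a=a_i^\star$, both options at the gate have value $X_{i+1}=X_i+\delta_i(a)$.
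- If $a\ne a_i^\star$ and $p_i^{a,a_i^\star}\ge1/2$, the gate has value $X_{i+1}+p_i^{a,a_i^\star}y_i^{a,a_i^\star}=X_i+\delta_i(a)$.
- If $a\ne a_i^\star$ and $p_i^{a,a_i^\star}<1/2$, the block is closed, so $\delta_i=0$. The gate has value $X_i+p_i^{a,a_i^\star}$, and the lowered hub reward gives $Q_k(c_i,a)=X_i$.

Since $\langle\pi_i,\delta_i\rangle=0$, this proves (11). After the shifts, the hub receives $\widetilde X_i+\delta_i(\cdot)$, and the gates with $a\ne a_i^\star$ receive (9) with $b=a_i^\star$. This completes the induction on $k$.

The learner's value is $X_1=0$. The policy that plays $a_i^\star$ at each hub and always continues has value $X_{n+1}=\sum_i\delta_i(a_i^\star)$. By (10), (c) and (d),
$$
\mathbb E[\delta_i(a_i^\star)]=\epsilon\,\mathbb E\big[\gamma_i(1-\pi_i(a_i^\star))\big]
\ge D\epsilon\Big(\frac14-\frac1{16}-\Pr(\text{block }i\text{ is closed})\Big).
$$
If every block is closed in at most $K/16$ episodes in expectation, summing over blocks and episodes gives (8).

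**The second sequence.** Otherwise, some shadow $(i,a,b)$ has exit probability below $1/2$ in at least $K/(16A^2)$ episodes in expectation. Fix this shadow. Let $p_k$ be its exit probability in episode $k$, and write its input (9) as $(v_k,v_k+y_k)$.

Sample the same auxiliary process, but now define the rewards differently. The corridor of $g_{i,a}$ has value $v_k+y_k$, and every other corridor has value $v_k$. All remaining rewards take their default value, and all shifts are zero.

The real gate $g_{i,a}$ then receives $(v_k,v_k+y_k)$ in every episode, so it exits with probability $p_k$. Let $\rho_k$ be the probability that the learner's policy reaches this gate. It is determined by earlier rewards and is therefore $\mathcal F_{k-1}$-measurable.

The learner's value is $v_k+\rho_kp_ky_k$. The fixed policy that goes to $g_{i,a}$ and exits has value $v_k+y_k$. The difference is $(1-\rho_kp_k)y_k$.

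When $p_k<1/2$, we have $y_k=1$, and the difference is at least $1/2$. When $p_k\ge1/2$, (10) gives $|\mathbb E[y_k\mid\mathcal F_{k-1}]|\le2D\epsilon$. Hence
$$
\mathbb E[\mathrm{Regret}_K]\ge\frac{K}{32A^2}-2KD\epsilon.
$$
This is at least $nKD\epsilon/8$, because
$$
D\epsilon\Big(2+\frac n8\Big)\le\frac H{100}\cdot\frac1{4A^2H^2}\cdot\frac H4\le\frac1{32A^2}.
$$
Thus one of the two distributions attains (8). ∎

## C Changing Dynamics

### C.1 Upper Bound

**Proof of Theorem 5.1.** Let $F(x)=\log(1+(e^\eta-1)x)$. For $x\in[0,1]$,
$$
\eta x\le F(x)\le\eta x+\eta^2/8.
\tag{12}
$$
The first inequality follows from concavity. The second is Hoeffding's lemma for a Bernoulli variable with mean $x$.

Since $w_k(s)\in[0,1]$, Jensen's inequality bounds the normalizer in (5) by $\exp\big(w_k(s)F(V_k(s))\big)$. Taking logarithms and summing over episodes gives
$$
\sum_kw_k(s)\big(F(Q_k(s,a))-F(V_k(s))\big)\le\log\frac1{\pi_1(a\mid s)}=\log\frac{N(s)}{N(s,a)}.
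\tag{13}
$$

The cumulative value of a policy is affine in its action distribution at each state, so some deterministic policy $\pi^\star$ is optimal. Let $\mathcal T$ be the set of states whose path from $s_1$ uses only actions of $\pi^\star$. Sum (13) over $s\in\mathcal T$ with $a=\pi^\star(s)$. By the definition of $N(s,a)$, the right side telescopes to $\log N$.

For $s$ before layer $H$, the concavity of $F$ gives
$$
w_k(s)F(Q_k(s,a))\ge\sum_{s'\text{ child of }(s,a)}w_k(s')F(V_k(s')).
$$
The left side therefore also telescopes, and we obtain
$$
\sum_k\Big(\sum_{s\in\mathcal T\cap\mathcal S_H}w_k(s)F\big(r_k(s,\pi^\star(s))\big)-F(V_k(s_1))\Big)\le\log N.
$$
On $\mathcal T$, the weight $w_k(s)$ is the probability that $\pi^\star$ reaches $s$ under $P_k$. Applying (12) gives $\eta\,\mathrm{Regret}_K\le\log N+\eta^2K/8$. Substituting $\eta$ completes the proof. ∎

### C.2 Lower Bound

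**Proof of Theorem 5.2.** Let $D=1/14$. The assumption on $K$ gives $H\epsilon\le1$. Draw $a_1^\star,\dots,a_H^\star$ independently and uniformly, and let $c_i$ be the state reached by playing $a_1^\star,\dots,a_{i-1}^\star$.

In each episode, let $\pi_i$ be the learner's distribution at $c_i$, which is determined by the earlier rewards. Draw $d_1,\dots,d_H$ from Lemma A.2 with all scales equal to $D$, and set
$$
\delta_i(a)=D\big(d_i(a)-\langle\pi_i,d_i\rangle\big),\qquad X_i=\sum_{j<i}\delta_j(a_j^\star).
$$
An action sequence that first leaves the hidden path at step $i$, by playing $a$, pays $\frac12+X_i+\delta_i(a)$. The hidden sequence pays $\frac12+X_{H+1}$. These rewards lie in $[0,1]$, since $5D+2D=1/2$.

Backward induction gives $Q_k(c_i,a)=\frac12+X_i+\delta_i(a)$ and $V_k(c_i)=\frac12+X_i$. The advantages at $c_i$ are therefore $\delta_i$. It follows that $\pi_i$ is a function of the earlier vectors $d_i$ and of $\omega=(a_1^\star,\dots,a_{i-1}^\star)$, which determines the state $c_i$.

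Given all hidden actions, those vectors are i.i.d. from $\nu_{a_i^\star}$. Lemma A.1 then gives
$$
\mathbb E[\delta_i(a_i^\star)]=D\epsilon\,\mathbb E[1-\pi_i(a_i^\star)]\ge D\epsilon/4.
$$
In each episode, the hidden sequence earns $X_{H+1}$ more than the learner. The expected regret is thus at least
$$
\frac{HKD\epsilon}{4}=\frac{H\sqrt{K\log A}}{224}=\frac{\sqrt{HK\log N}}{224}.
$$
The algorithm is deterministic, so some fixed realization of the rewards has at least this regret. ∎
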